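# The Collapse Transition of Large Dimensional SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine ceases to exist beyond a critical ratio between the number $n$ and the dimension $p$ of the data. This article shows that, for classes of unequal proportions, the soft-margin machine has a phase transition of its own. For a two-class mixture with arbitrary well-conditioned covariances, we determine a sharp threshold beyond which the weight vector is *exactly zero for every value of the margin parameter*. The threshold is universal over independent sub-Gaussian features with a delocalized signal. For Gaussian data we also obtain the probability of collapse inside the critical window, and the joint limiting behavior there of the norm, the direction and the number of boundary support vectors. The direction remains informative up to the point of collapse, and collapse can be triggered by adding data to either class.

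## 1. Introduction

The performance of support vector machines (SVM) on data that are both numerous and large has been computed by statistical physics methods (Huang, 2017), by leave-one-out arguments (Mai & Couillet, n.d.) and by Gaussian comparison (Kammoun & Alouini, 2020). The phase transition found in this literature is the loss of linear separability. It governs the existence of the hard-margin SVM and of the logistic maximum likelihood estimate (Candès & Sur, 2020), and it organizes the recent theory of imbalanced classification (Lyu et al., 2025).

Mai & Couillet (n.d., Section 3.3.3) describe this transition through the number $n_b$ of training points on the boundary of the margin: the hard-margin SVM breaks down when $n_b/p$ reaches $1$. They then argue that the soft-margin SVM never reaches this value. Their argument tacitly assumes that the weight vector $\beta$ stays away from zero. This raises a question: *can the margin boundary of a soft-margin SVM fill up, and what happens to the classifier when it does?*

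We show that it can, and that the classifier then collapses to $\beta=0$. Theorem 1 gives the threshold and its universality. Theorem 2 gives the probability of collapse in the critical window, which has width $p^{-1/2}$. Theorem 3 describes the classifier near the threshold, where $\|\beta\|$ and $1-n_b/p$ are proportional to the positive part of a single asymptotically Gaussian variable.

Degenerate solutions $\beta=0$ were identified by Rifkin et al. (1999), who gave a necessary and sufficient condition on a given dataset. Fixed-dimensional asymptotic theory excludes them by assumption (Koo et al., 2008). To our knowledge, their occurrence for $n$ proportional to $p$ has not been determined, and we shall see that the fixed-dimensional criterion is wrong in this regime. Two transitions in other problems are close relatives. One is the feasibility transition of expected-shortfall portfolios, computed with replicas by Ciliberti et al. (2007), which asks whether the polytope studied below contains the origin. The other is perfect recovery in robust regression, where the asymptotic fixed-point equations lose their solution (Bellec & Koriyama, 2023).

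Section 2 develops the proofs and credits each tool where it is used. Section 3 states and discusses the main results, and Section 4 concludes.

## 2. Technical Aspects

### 2.1. System Model

We observe $n_1$ points from a minority class $\mathcal C_1$, labeled $y_i=-1$, and $n_2>n_1$ points from a majority class $\mathcal C_2$, labeled $y_i=1$. Let $n=n_1+n_2$. The points are independent, with

$$i\in\mathcal C_k\ \Rightarrow\ x_i=\mu_k+C_k^{1/2}z_i\in\mathbb R^p. \tag{1}$$

Unless otherwise stated, $z_i\sim\mathcal N(0,I_p)$. The eigenvalues of $C_1,C_2$ lie in a fixed compact subset of $(0,\infty)$, and $\delta=\mu_2-\mu_1$ has bounded norm. The covariances need not be spiked or commute.

For a fixed $\tau>0$, the soft-margin SVM solves

$$\min_{\beta,\beta_0}\ \frac12\|\beta\|^2+\frac\tau n\sum_{i=1}^n\big(1-y_i(\beta^{\mathsf T}x_i+\beta_0)\big)_+ . \tag{2}$$

We let $n_b$ be the number of $i$ with $y_i(\beta^{\mathsf T}x_i+\beta_0)=1$. The solution $\beta$ is unique, and $\beta_0$ will be unique whenever we use $n_b$. We say that the SVM *collapses* if $\beta=0$.

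Put $\alpha_k=n_k/p$, $q=n_1/n_2$, $S=1/\alpha_2$, and

$$m=C_2^{-1/2}\delta,\qquad \Delta=\|m\|,\qquad \Sigma=C_2^{-1/2}C_1C_2^{-1/2},\qquad \rho^2=\Delta^2+\frac{\operatorname{tr}\Sigma}{n_1}. \tag{3}$$

As $p\to\infty$, we assume that $\alpha_1,\alpha_2,\rho$ have finite positive limits and that the limit of $q$ is less than $1$. Scalars are evaluated at the current $p$, and a subscript $\infty$ denotes their limit. The letters $c,K,K'$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

The threshold is defined as follows. Let $z\sim\mathcal N(0,1)$ have density $\varphi$ and upper tail $Q$. For $\alpha_2>1$, let $\gamma\in\mathbb R$ and $b>0$ solve

$$Q(\gamma)-Q(\gamma+b)=\frac p{n_2},\qquad \frac1b\int_\gamma^{\gamma+b}Q(t)\,dt=\frac{n_1}{n_2}. \tag{4}$$

Under the first equation, the two endpoints of $[\gamma,\gamma+b]$ increase together. The average of $Q$ over this interval therefore decreases strictly, from $1$ to $0$. Hence (4) has a unique solution, which is continuous in $(S,q)$. Define

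$$\psi(t)=\min\{(t-\gamma)_+,b\},\qquad H(t)=(t-\gamma)_+^2-(t-\gamma-b)_+^2,$$

$$F=\mathbb E\psi(z)=qb,\qquad G=\mathbb E\psi(z)^2,$$

and

$$r^2=r(\alpha_1,\alpha_2)^2=\frac{S(S-G)_+}{F^2}=\frac{(1-\alpha_2G)_+}{(\alpha_1b)^2}. \tag{5}$$

We set $r=0$ for $\alpha_2\le1$. Gaussian integration by parts and the identity $(t-\gamma)\psi(t)=\psi(t)^2+b(t-\gamma-b)_+$ give

$$\mathbb E[z\psi(z)]=S,\qquad S-\gamma F=G+b\,\mathbb E(z-\gamma-b)_+ . \tag{6}$$

We record two properties of $r$.

- By Cauchy–Schwarz, $S\le\mathbb E[z_+\psi(z)]\le\sqrt{G/2}$. Thus $r>0$ forces $\alpha_2>2$, and $r$ is continuous everywhere.
- As $S\to0$ with $q$ fixed, the interval $[\gamma,\gamma+b]$ shrinks to $Q^{-1}(q)$. Since $G\le b^2$,

$$r\to\Lambda(q):=\varphi(Q^{-1}(q))/q. \tag{7}$$

When $r>0$, we also write

$$\kappa=\sqrt{1-G/S}=Fr/S=\alpha_1br,\qquad \varsigma^2=\frac{S^2}{F^4}\Big(\operatorname{Var}H(z)-\frac{2G^2}{S}\Big). \tag{8}$$

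Translating the data changes neither $\beta$ nor $n_b$, so in the proofs we take $\mu_2=0$.

### 2.2. Technical Arguments

We first express collapse as the membership of a point in a random polytope. We then locate the boundary of this polytope to order $p^{-1/2}$, study the projection of a nearby point onto it, and finally remove the Gaussian assumption.

#### 2.2.1. Optimization Problem

Let $\bar x$ be the mean of the minority sample, and define

$$\mathcal W=\Big\{w\in[0,1/n_1]^{n_2}:\sum_jw_j=1\Big\},\qquad \mathcal Z=\Big\{\sum_{j\in\mathcal C_2}w_jx_j:w\in\mathcal W\Big\},\qquad d=\Pi_{\mathcal Z}(\bar x)-\bar x,$$

where $\Pi$ denotes Euclidean projection. The polytope $\mathcal Z$ is a reduced convex hull (Bennett & Bredensteiner, 2000), also known as a zonoid region (Koshevoy & Mosler, 1997).

Put $\tau_1=\tau n_1/n$. For $u\in\mathbb R^p$, let $I(u)$ be the closed interval between the $n_1$-th and $(n_1+1)$-th smallest of the numbers $u^{\mathsf T}x_j$, $j\in\mathcal C_2$.

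The first lemma is deterministic. Part (c) is a form of the criterion of Rifkin et al. (1999), and (b) is related to the cropped mean difference of Carmichael & Marron (2017).

**Lemma 1.** *Let $K$ satisfy $\sum_i(u^{\mathsf T}x_i)^2\le Kn\|u\|^2$ for all $u$. The following hold, with constants depending continuously on $K,\tau,q$.*

*(a) We have $|t|\le K'\|u\|$ for all $t\in I(u)$, and $\|\beta\|\ge c\|d\|$.*

*(b) If $\tau_1d^{\mathsf T}x_i>t-2$ for all $i\in\mathcal C_1$ and $t\in I(\tau_1d)$, then the solutions of (2) are $\beta=\tau_1d$, $\beta_0=1-t$, with $t\in I(\tau_1d)$.*

*(c) We have $\beta=0$ if and only if $\bar x\in\mathcal Z$. In that case $\beta_0=1$ and $n_b=n_2$.*

*Proof.* At the weight vector $u$ and offset $1-t$, the objective is

$$J(u,t)=\frac12\|u\|^2+\frac\tau n\Big[\sum_{i\in\mathcal C_1}(2-t+u^{\mathsf T}x_i)_++\sum_{j\in\mathcal C_2}(t-u^{\mathsf T}x_j)_+\Big].$$

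Let $\tilde J\le J$ be obtained by dropping the positive part in the first sum. Its minimum over $t$ is attained exactly on $I(u)$, and equals

$$\frac12\|u\|^2+2\tau_1-\tau_1\min_{x\in\mathcal Z}u^{\mathsf T}(x-\bar x)\ \ge\ \frac12\|u\|^2+2\tau_1-\tau_1u^{\mathsf T}d. \tag{9}$$

Equality holds when $u$ is a nonnegative multiple of $d$. So $\tilde J$ is minimized exactly at $u=\tau_1d$, $t\in I(\tau_1d)$. Under the hypothesis of (b), $J=\tilde J$ at these points, which proves (b).

If $t\in I(u)$, at least $\min(n_1,n_2-n_1)$ of the numbers $|u^{\mathsf T}x_j|$ are at least $|t|$. This gives the first bound in (a). Since $(y-2)_+\le y^2/8$, it follows that $J-\tilde J\le K'\|u\|^2$ for $t\in I(u)$. Taking $u=\varepsilon d$ with a small constant $\varepsilon$ yields $\min J\le2\tau_1-c\|d\|^2$. On the other hand, (9) gives $\min J\ge2\tau_1-\tau_1\|\beta\|\|d\|$. This proves (a).

Finally, $\beta=0$ implies $d=0$ by (a). If $d=0$, then (b) applies with $I(0)=\{0\}$. This proves (c). $\square$

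For Gaussian or sub-Gaussian data, the hypothesis of Lemma 1 holds w.h.p. with a fixed $K$.

We now whiten the data. Let $Z\in\mathbb R^{n_2\times p}$ have rows $z_j^{\mathsf T}$, $j\in\mathcal C_2$, and put

$$\mathcal P=Z^{\mathsf T}\mathcal W,\qquad h(u)=\max_{w\in\mathcal W}w^{\mathsf T}Zu,\qquad \zeta=C_2^{-1/2}\bar x.$$

Then $h$ is the support function of $\mathcal P$, and *collapse is the event $\zeta\in\mathcal P$*. The vector $\zeta\sim\mathcal N(-m,\Sigma/n_1)$ is independent of $\mathcal P$, and $\mathbb E\|\zeta\|^2=\rho^2$.

#### 2.2.2. Radius of the Reduced Hull

Fix a unit vector $e$. By rotation invariance we may take it to be the first coordinate vector, and we write $Z=[g,Z']$ with $g\in\mathbb R^{n_2}$.

**Lemma 2.** *Let $a:\mathbb R\to[0,1]$ be measurable with $\mathbb Ea(z)=q_\infty$. Set $A=\mathbb E[za(z)]/q_\infty$ and $B=(S_\infty\mathbb Ea(z)^2)^{1/2}/q_\infty$. Uniformly over unit vectors $u$, with $\vartheta\in[0,\pi]$ the angle between $u$ and $e$,*

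$$h(u)\ge A-B\sin\vartheta-o_P(1).$$

*Proof.* We use Gordon's inequality in the form given by Thrampoulidis et al. (2015, Theorem 3). For $v,w$ ranging over compact sets, a continuous function $\chi$, and independent standard Gaussian $Z',g',g''$,

$$\mathbb P\Big[\min_v\max_w\{w^{\mathsf T}Z'v+\chi(v,w)\}<t\Big]\le2\,\mathbb P\Big[\min_v\max_w\{\|v\|w^{\mathsf T}g'+\|w\|v^{\mathsf T}g''+\chi(v,w)\}\le t\Big].$$

Fix $\vartheta$ and apply this conditionally on $g$, with $\|v\|=\sin\vartheta$, $w\in\mathcal W$ and $\chi=\cos\vartheta\,w^{\mathsf T}g$. Put $\tilde g=g\cos\vartheta+g'\sin\vartheta$. For every $w\in\mathcal W$, the min-max on the right is at least

$$w^{\mathsf T}\tilde g-\sin\vartheta\,\|w\|\|g''\|.$$

The numbers $a(\tilde g_j)$ sum to $n_1+o_P(p)$. Modify them within $[0,1]$ so that they sum to $n_1$, at a squared Euclidean cost $o_P(p)$. Dividing by $n_1$ gives a vector $w\in\mathcal W$ for which the last display tends to $A-B\sin\vartheta$.

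This proves the bound for each fixed angle. Since $h$ has Lipschitz constant at most $\|Z\|/\sqrt{n_1}=O_P(1)$, a finite grid of angles gives uniformity. $\square$

Suppose that $r_\infty>0$, and take $a=\psi_\infty/b_\infty$. Then $A$ and $B$ are the limits of $S/F$ and $\sqrt{SG}/F$, so that

$$A^2-B^2=r_\infty^2,\qquad r_\infty/A=\kappa_\infty. \tag{10}$$

In particular $A>B$, and w.h.p. $\mathcal P$ contains a ball of fixed radius around the origin. Let $R=\max\{t:te\in\mathcal P\}$, with $R=0$ if the origin is not interior to $\mathcal P$.

**Lemma 3.** *If $r_\infty>0$, then $\varsigma_\infty^2\ge0$ and $\sqrt{n_2}\,(R^2-r^2)\Rightarrow\mathcal N(0,\varsigma_\infty^2)$.*

We use two facts from conic geometry (Amelunxen et al., 2014, Section 5; McCoy & Tropp, 2014). The intrinsic volumes of a polyhedral cone $\mathcal K\subset\mathbb R^{n_2}$ form the law of a variable $V\in\{0,\dots,n_2\}$ with the following properties.

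- *Steiner formula.* For a standard Gaussian vector $g'$, the law of $\|\Pi_{\mathcal K}g'\|^2$ is the mixture $\chi^2_V$.
- *Crofton formula and interlacing.* If $\mathcal K$ is not a subspace, a uniformly random subspace of codimension $k$ meets $\mathcal K\setminus\{0\}$ with probability between $\mathbb P[V\ge k+1]$ and $\mathbb P[V\ge k]$.

The idea of deducing a central limit theorem for $V$ from the Steiner formula is due to Goldstein et al. (2017); see also Kabluchko (2026). Those works concern deterministic cones. Our cone is random, and its randomness must be included in the variance.

*Proof. Step 1: a random cone.* Fix $x\in\mathbb R$ and put $r_x=(r^2+x/\sqrt{n_2})^{1/2}$. Let

$$\mathcal K=\bigcup_{s\ge0}\big\{a\in[0,s]^{n_2}:\ \mathbf 1^{\mathsf T}a=n_1s,\ \ g^{\mathsf T}a=n_1sr_x\big\}.$$

This polyhedral cone lies in the nonnegative orthant. We have $r_xe\in\mathcal P$ exactly when $\ker Z'^{\mathsf T}$ meets $\mathcal K\setminus\{0\}$. The kernel is a uniformly random subspace of codimension $p-1$, independent of $g$. Drawing $V$ conditionally on $g$, we obtain

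$$\mathbb P[V\ge p]\le\mathbb P[r_xe\in\mathcal P]\le\mathbb P[V\ge p-1]. \tag{11}$$

The case $\mathcal K=\{0\}$ contributes zero to all three terms.

*Step 2: the projection.* Let $D=\|\Pi_{\mathcal K}g'\|^2=\max_{a\in\mathcal K}(2a^{\mathsf T}g'-\|a\|^2)$. For each $s$, apply the minimax theorem on the compact box $[0,s]^{n_2}$. This gives $D=n_2\sup_{s\ge0}\inf_{\lambda,\nu}\ell(s,\lambda,\nu)$, where

$$\ell(s,\lambda,\nu)=\frac1{n_2}\sum_jM_s(g'_j+\lambda g_j-\nu)+2qs(\nu-\lambda r_x),\qquad M_s(y)=y_+^2-(y-s)_+^2.$$

The function $\ell$ is continuously differentiable, concave in $s$, and convex in $(\lambda,\nu)$.

Put $\omega=\sqrt{S/G}$ and $(s_*,\lambda_*,\nu_*)=\omega(b,\kappa,\gamma)$. Since $1+\lambda_*^2=\omega^2$, the variables $\tilde g_j=(g'_j+\lambda_*g_j)/\omega$ are standard normal, with $\operatorname{Cov}(\tilde g_j,g_j)=\kappa$.

Let $\bar\ell$ be the expectation of $\ell$, with $r_x$ replaced by $r$. By (6) and (8), at the starred point,

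$$\tfrac12\partial_\nu\bar\ell=\omega(qb-F)=0,\qquad \tfrac12\partial_\lambda\bar\ell=\omega(\kappa S-Fr)=0,$$

$$\tfrac b2\partial_s\bar\ell=\omega\big(b\,\mathbb E(z-\gamma-b)_++\gamma F-\kappa Fr\big)=\omega(S-G-\kappa^2S)=0.$$

Using $H(t)=2(t-\gamma)\psi(t)-\psi(t)^2$, the value at this point is

$$\bar\ell=\omega^2\big(2(S-\gamma F)-G+2\gamma F-2\kappa^2S\big)=\omega^2G=S.$$

In particular, the gradient of $\ell$ at the starred point is $O_P(p^{-1/2})$. Now

$$\inf_{\lambda,\nu}\ell(s_*,\lambda,\nu)\le D/n_2\le\sup_s\ell(s,\lambda_*,\nu_*). \tag{12}$$

The two functions optimized in (12) converge pointwise in probability. With $y=g'_1+\lambda g_1-\nu$, their limits have second derivatives

$$2\,\mathbb E\big[\mathbf 1_{0<y<s}(g_1,-1)^{\mathsf T}(g_1,-1)\big]\succ0\qquad\text{and}\qquad-2\,\mathbb P[y>s]<0.$$

The limits are thus strictly convex and strictly concave, respectively, and are stationary at the limit of the starred point. By convexity, both optimizers in (12) exist w.h.p. and lie within $o_P(1)$ of the starred point.

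By the tangent inequality, each side of (12) differs from $\ell(s_*,\lambda_*,\nu_*)$ by at most this distance times the gradient norm, which is $o_P(p^{-1/2})$. Since $n_2S=p$ and $qs_*\lambda_*=\omega^2F^2r/S$, we conclude that

$$\frac{D-p}{\sqrt{n_2}}=\frac{\omega^2}{\sqrt{n_2}}\sum_j\big(H(\tilde g_j)-\mathbb EH(z)\big)-\frac{\omega^2F^2}{S}x+o_P(1). \tag{13}$$

*Step 3: from $D$ to $V$.* We have $D\sim\chi_V^2$ and $\mathbb E(\chi_V^2-V)^2\le2n_2$. Therefore $V/n_2\to S_\infty$ in probability. Expanding $(1-2\mathrm it/\sqrt{n_2})^{-V/2}$, uniformly over $0\le V\le n_2$, gives

$$\mathbb E\exp\Big(\mathrm it\frac{D-p}{\sqrt{n_2}}\Big)=\exp(-t^2S)\;\mathbb E\exp\Big(\mathrm it\frac{V-p}{\sqrt{n_2}}\Big)+o(1).$$

By (13), $(V-p)/\sqrt{n_2}$ is asymptotically normal with mean $-\omega^2F^2x/S$ and variance

$$\omega^4\operatorname{Var}H(z)-2S=(\omega^2F^2/S)^2\varsigma^2.$$

The limiting variance is nonnegative because characteristic functions are bounded. By (11), for every $x\neq0$,

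$$\mathbb P[R\ge r_x]=\mathbb P[r_xe\in\mathcal P]+o(1)\to\mathbb P[\mathcal N(0,\varsigma_\infty^2)\ge x].\qquad\square$$

**Lemma 4.** *Let $y\in\mathbb R^p$ be deterministic, with $\|y\|\to t>0$. If $t<r_\infty$, then w.h.p. $\mathcal P$ contains a ball of fixed radius around $y$. If $t>r_\infty$, then w.h.p. $\operatorname{dist}(y,\mathcal P)\ge c$.*

*Proof.* Take $e=y/\|y\|$, and suppose first that $r_\infty>0$. Then $R\to r_\infty$ in probability, and w.h.p. $\mathcal P$ contains a fixed ball around the origin. The first claim follows by convexity. For the second, let $u_0$ be a unit outer normal to $\mathcal P$ at $Re$. Then, w.h.p.,

$$\operatorname{dist}(y,\mathcal P)\ge u_0^{\mathsf T}y-h(u_0)=(\|y\|/R-1)\,h(u_0)\ge c.$$

If $r_\infty=0$, continuity and (7) provide $S'<S_\infty$ for which the radius associated with $(S',q_\infty)$ lies in $(0,t)$. Project onto a subspace of dimension $\lfloor S'n_2\rfloor$ containing $y$. This cannot increase the distance, and the previous case applies. $\square$

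From now on we take $e=\zeta/\|\zeta\|$. By rotation invariance, Lemmas 2 and 3 still apply, and $R$ is independent of $\zeta$. Put

$$T=\|\zeta\|^2-R^2,\qquad \sigma^2=\frac{\varsigma^2}{n_2}+\frac{4m^{\mathsf T}\Sigma m}{n_1}+\frac{2\operatorname{tr}\Sigma^2}{n_1^2}. \tag{14}$$

The last two terms of $\sigma^2$ sum to $\operatorname{Var}\|\zeta\|^2$, which is of order $1/p$. The $k$-th cumulant of $\|\zeta\|^2$ is $O(p^{1-k})$, so this quadratic form is asymptotically normal. Consequently, when $r_\infty>0$,

$$\frac{T-(\rho^2-r^2)}{\sigma}\Rightarrow\mathcal N(0,1),\qquad\text{and w.h.p.}\quad\beta=0\iff T\le0. \tag{15}$$

#### 2.2.3. Statistics of the Critical Hyperplane

Throughout this subsection we assume that

$$\eta:=|\rho-r|+p^{-1/2}=o\big((\log p)^{-1/2}\big). \tag{16}$$

Then $r_\infty=\rho_\infty>0$ and $T=O_P(\eta)$. We first show that the normals to $\mathcal P$ that matter near $Re$ are all almost parallel.

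**Lemma 5.** *Let $\varepsilon_p\to0$, and let $\mathcal U$ be the set of unit vectors $u$ with $h(u)\le(r+\varepsilon_p)u^{\mathsf T}e$. Uniformly over $u,u'\in\mathcal U$, we have $u^{\mathsf T}e=\kappa+o_P(1)$ and $\|u-u'\|=o_P(1)$.*

*Proof.* Let $\vartheta_*=\arccos\kappa_\infty$. By Lemma 2 and (10), the angle $\vartheta$ of any $u\in\mathcal U$ satisfies

$$A\big(1-\cos(\vartheta-\vartheta_*)\big)=A-B\sin\vartheta-r_\infty\cos\vartheta\le o_P(1).$$

This is the first claim. Since $h$ is sublinear, $(u+u')/\|u+u'\|$ also lies in $\mathcal U$. Applying the first claim to all three vectors gives $\|u+u'\|=2+o_P(1)$, and hence $\|u-u'\|=o_P(1)$. $\square$

When the origin is interior to $\mathcal P$, rotation invariance shows that $Re$ almost surely lies in the relative interior of a facet. The unit outer normal $u_0$ is then unique. Its conditional law given $\zeta$ is invariant under the rotations fixing $e$.

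Choose $\varepsilon_p\to0$ so that $\max(R,\|\zeta\|)\le r+\varepsilon_p$ w.h.p. Then w.h.p. $u_0\in\mathcal U$, and

$$u_0=\kappa e-\sqrt{1-\kappa^2}\,v+o_P(1),$$

where, given $\zeta$, the vector $v$ is uniform on the unit sphere of $\zeta^\perp$. Vector errors are measured in Euclidean norm. Thus $-C_2^{-1/2}u_0=f+o_P(1)$, where

$$f=\alpha_1b\,C_2^{-1}(\mu_2-\bar x)+\sqrt{\alpha_2G}\;C_2^{-1/2}v. \tag{17}$$

By concentration of linear and quadratic forms, $\|f\|^2=L+o_P(1)$, with

$$L=(\alpha_1b)^2\Big(\delta^{\mathsf T}C_2^{-2}\delta+\frac{\operatorname{tr}(C_1C_2^{-2})}{n_1}\Big)+\alpha_2G\,\frac{\operatorname{tr}C_2^{-1}}p. \tag{18}$$

**Lemma 6.** *We have $d=\frac{\alpha_1b}{2L}T_+\,(f+o_P(1))$. W.h.p., $\beta=\tau_1d$ and no minority point lies on the margin boundary.*

*Proof.* We work on the event that the origin is interior to $\mathcal P$. If $T\le0$, then $d=0$. If $T>0$, the dual formula for the distance reads

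$$\|d\|=\max_{\|u\|=1}\frac{u^{\mathsf T}\zeta-h(u)}{\|C_2^{-1/2}u\|},$$

and the maximizer $u_1$ is a positive multiple of $-C_2^{1/2}d$. We have $h(u)\ge R\,u^{\mathsf T}e$ for all $u$, with equality at $u_0$. Therefore

$$\frac{u_0^{\mathsf T}e}{\|C_2^{-1/2}u_0\|}\le\frac{\|d\|}{\|\zeta\|-R}\le\frac{u_1^{\mathsf T}e}{\|C_2^{-1/2}u_1\|}.$$

Since $0<h(u_1)<\|\zeta\|u_1^{\mathsf T}e$, we have $u_1\in\mathcal U$ w.h.p., and Lemma 5 gives $u_1=u_0+o_P(1)$. Both bounds above are then $\kappa/\sqrt L+o_P(1)$, and $d/\|d\|=f/\sqrt L+o_P(1)$. The formula for $d$ follows from $\|\zeta\|-R=T/(2r+o_P(1))$ and $\kappa/r=\alpha_1b$.

The centered Gaussian points $x_i-\bar x$, $i\in\mathcal C_1$, are independent of $(\bar x,Z)$, and hence of $d$. Also $\|\bar x\|=O_P(1)$ and $\|d\|=O_P(\eta)$. It follows that

$$\max_{i\in\mathcal C_1}|d^{\mathsf T}x_i|=O_P(\eta\sqrt{\log p})=o_P(1).$$

By Lemma 1(a), the elements of $I(\tau_1d)$ are also $o_P(1)$. So the strict inequalities of Lemma 1(b) hold w.h.p., which proves the remaining claims. $\square$

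**Lemma 7.** *We have*

$$(p-n_b)\mathbf 1_{\beta\ne0}=\frac{(\alpha_1b)^2\operatorname{tr}C_2^{-1}}{2L}\,T_++o_P(p\eta).$$

*Proof.* For almost every $\bar x$, the point $\Pi_{\mathcal Z}(\bar x)$ lies in the relative interior of a face $\mathcal F$, and $-d$ lies in the relative interior of the normal cone of $\mathcal F$. The face $\mathcal F$ is then the set of minimizers of $d^{\mathsf T}x$ on $\mathcal Z$. The Jacobian of $\bar x\mapsto-d$ is an orthogonal projector of rank $N=p-\dim\mathcal F$.

We estimate $N$ with the second-order Stein identity (Bellec & Zhang, 2021). For $\xi\sim\mathcal N(0,I_p)$ and a Lipschitz map $\Psi:\mathbb R^p\to\mathbb R^p$, it states that

$$\mathbb E\big(\xi^{\mathsf T}\Psi-\operatorname{div}\Psi\big)^2=\mathbb E\big[\|\Psi\|^2+\operatorname{tr}\big((\nabla\Psi)^2\big)\big].$$

Write $\bar x=\mu_1+C_1^{1/2}\xi/\sqrt{n_1}$ and take $\Psi=-\sqrt{n_1}\,C_1^{-1/2}d$. Its Jacobian is similar to the projector above, so $\operatorname{div}\Psi=\operatorname{tr}((\nabla\Psi)^2)=N$.

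Let $\mathbb E'$ denote expectation given $Z$. The distance $\|d\|$ is $O(p^{-1/2})$-Lipschitz in $\xi$, so its conditional variance is $O(1/p)$ by the Gaussian Poincaré inequality. Together with $\|d\|=O_P(\eta)$, this gives $\mathbb E'\|\Psi\|^2=O_P(p\eta^2)$. By Stein's lemma and Cauchy–Schwarz,

$$\mathbb E'N=\mathbb E'[\xi^{\mathsf T}\Psi]=O_P(p\eta).$$

The second-order identity now yields

$$N=-n_1(\bar x-\mu_1)^{\mathsf T}C_1^{-1}d+O_P(\sqrt{p\eta}).$$

From (17),

$$-(\bar x-\mu_1)^{\mathsf T}C_1^{-1}f=\alpha_1b\,\frac{\operatorname{tr}C_2^{-1}}{n_1}+o_P(1).$$

Since $p\eta\to\infty$, Lemma 6 shows that $N$ has the expansion claimed in the statement. In particular $N<p$ w.h.p.

It remains to identify $N$. On $\{\beta=0\}$, we have $N=0$ almost surely. Suppose that $\beta=\tau_1d\ne0$ and $N<p$. Then $\mathcal F$ is not a vertex, so $I(\beta)$ is a single point $t$ and $\beta_0=1-t$. The weights generating $\mathcal F$ equal $1/n_1$ where $\beta^{\mathsf T}x_j<t$ and vanish where $\beta^{\mathsf T}x_j>t$. The other $n_b$ weights range over $[0,1/n_1]$, subject to a fixed sum strictly between $0$ and $n_b/n_1$.

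These $n_b$ points lie in a hyperplane, so by general position they are affinely independent. Hence $\dim\mathcal F=n_b-1$ and $N=p+1-n_b$. $\square$

#### 2.2.4. Leave-one-feature-out and Universality

We now let the entries of $Z$ be independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. We combine a leave-one-feature-out bound, in the spirit of El Karoui et al. (2013), with Lindeberg replacement for min-max problems, as in Oymak & Tropp (2018) and Han & Shen (2023). These compare distances only approximately, so a last step is needed to obtain exact membership.

**Lemma 8.** *Let $y\in\mathbb R^p$ be deterministic, with $\|y\|\to t>0$ and $\|y\|_\infty\to0$. If $t<r_\infty$, then w.h.p. $y\in\mathcal P$. If $t>r_\infty$, then w.h.p. $\operatorname{dist}(y,\mathcal P)\ge c$.*

*Proof. Step 1: the residual is delocalized.* For a deterministic nonempty compact convex set $\mathcal W'\subset\mathcal W$, put

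$$\mathcal E(Z)=\operatorname{dist}^2(y,Z^{\mathsf T}\mathcal W')=\min_{w\in\mathcal W'}\max_uX(w,u),\qquad X(w,u)=2u^{\mathsf T}(y-Z^{\mathsf T}w)-\|u\|^2.$$

A minimizer $\hat w$ and its residual $\hat u=y-Z^{\mathsf T}\hat w$ form a saddle point.

Let $w^{(l)}$ be the least-norm minimizer of the distance with coordinate $l$ removed. It is independent of the $l$-th column $Z_l$. Comparing the two problems gives

$$|\hat u_l|\le|y_l-Z_l^{\mathsf T}w^{(l)}|.$$

Since $\|w^{(l)}\|\le n_1^{-1/2}$, a sub-Gaussian union bound and the bound $\|Z\|\le K\sqrt p$ show that w.h.p.

$$\hat u\in U:=\{u:\|u\|\le K,\ |u_l|\le t_l\text{ for all }l\},\qquad t_l=|y_l|+p^{-2/5}.$$

On this event, restricting $u$ to $U$ leaves the min-max unchanged. Note that

$$\sum_lt_l^3\le4\big(\|y\|_\infty\|y\|^2+p^{-1/5}\big)\to0.$$

*Step 2: replacement.* Take an $\varepsilon n_1^{-1/2}$-net of $\mathcal W'$ and an $\varepsilon$-net of $U$, each of cardinality at most $(K/\varepsilon)^{Kp}$. For $\Gamma\ge1$, with sums over these nets, define

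$$\Phi(Z)=-\frac1{\Gamma p}\log\sum_w\Big(\sum_u\exp\big(\Gamma pX(w,u)\big)\Big)^{-1}.$$

W.h.p., $|\Phi-\mathcal E|\le K\varepsilon+K\Gamma^{-1}\log(K/\varepsilon)$.

Each $X(w,u)$ is affine in $Z_{jl}$, with slope at most $2t_l/n_1$ in absolute value. Differentiating the two exponential averages gives

$$|\partial_{jl}^k\Phi|\le K\Gamma^{k-1}t_l^k/p,\qquad k=1,2,3.$$

Let $\chi$ be bounded with three bounded derivatives. Replace the entries of $Z$ one at a time by standard Gaussians. By Taylor's formula and the matching of two moments, $\mathbb E\chi(\Phi)$ changes in total by at most $K\Gamma^2\sum_lt_l^3=o(1)$.

Letting $p\to\infty$, then $\Gamma\to\infty$, then $\varepsilon\to0$, we find that $\mathbb E\chi(\mathcal E)$ differs from its Gaussian counterpart by $o(1)$. With $\mathcal W'=\mathcal W$, Lemma 4 now gives the second claim.

*Step 3: exact membership.* Suppose that $t<r_\infty$. Let $\bar z=Z^{\mathsf T}\mathbf 1/n_2$ and take $\mathcal W'=(1-\varepsilon)\mathcal W+\varepsilon\mathbf 1/n_2$, so that

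$$Z^{\mathsf T}\mathcal W'=(1-\varepsilon)\mathcal P+\varepsilon\bar z.$$

In the Gaussian case, $\|\bar z\|\le1$ w.h.p. By Lemma 4, this set then contains $y$ w.h.p., for a small fixed $\varepsilon>0$. By Step 2, its distance to $y$ is $o_P(1)$ in the sub-Gaussian case. Convexity gives

$$\mathcal P=Z^{\mathsf T}\mathcal W'+\varepsilon(\mathcal P-\bar z).$$

It therefore suffices to show that w.h.p. $\mathcal P-\bar z$ contains a fixed ball around the origin.

Let $Y$ be the matrix with rows $(z_{2j}-z_{2j-1})^{\mathsf T}$, formed from $\lfloor n_2/2\rfloor$ disjoint pairs of rows of $Z$. Starting from the uniform weights, we may move a mass $c/p$ in either direction within each pair without leaving $\mathcal W$. Hence

$$h(u)-u^{\mathsf T}\bar z\ge\frac cp\|Yu\|_1.$$

By Litvak et al. (2005), a matrix with $p$ columns, at least $(1+c)p$ rows, and i.i.d. symmetric nondegenerate sub-Gaussian entries satisfies w.h.p. $\|Yu\|_1\ge c'p\|u\|$ for all $u$, with $c'>0$ fixed. This applies here, because $r_\infty>0$ forces $\lim n_2/p>2$. $\square$

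## 3. Main Results

### 3.1. The Collapse Transition

The location of the transition is obtained by comparing $\rho$ in (3) with $r$ in (5).

**Theorem 1 (threshold).** *Consider the model of Section 2.1. Assume either that the $z_i$ are Gaussian, or that they have i.i.d. entries from a fixed sub-Gaussian law with mean $0$ and variance $1$ and that $\|C_2^{-1/2}\delta\|_\infty\to0$.*

1. *If $\rho_\infty<r_\infty$, then w.h.p. $\beta=0$, $\beta_0=1$ and $n_b=n_2$, simultaneously for all $\tau>0$.*
2. *If $\rho_\infty>r_\infty$, then for each $\tau>0$ there is $c>0$ such that $\|\beta\|\ge c$ w.h.p.*

*Proof.* By Chebyshev's inequality, $\|\zeta\|\to\rho_\infty$ in probability. In the sub-Gaussian case, a union bound also gives $\|\zeta\|_\infty\le\|m\|_\infty+O_P(\sqrt{\log p/p})=o_P(1)$. Condition on $\zeta$, passing to subsequences along which these convergences are almost sure, and apply Lemma 4 or Lemma 8. Since $\|d\|\ge c\operatorname{dist}(\zeta,\mathcal P)$, Lemma 1 concludes. $\square$

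**Theorem 2 (critical window).** *For Gaussian data with $r_\infty>0$, and with $\sigma\asymp p^{-1/2}$ given by (8) and (14),*

$$\mathbb P[\beta=0]-Q\Big(\frac{\rho^2-r^2}{\sigma}\Big)\to0.$$

*Proof.* This follows from (15), since convergence of distribution functions to a continuous limit is uniform. $\square$

**Theorem 3 (critical classifier).** *For Gaussian data, suppose that $\eta=|\rho-r|+p^{-1/2}=o((\log p)^{-1/2})$. There is a random variable $T$, not depending on $\tau$, with $(T-\rho^2+r^2)/\sigma\Rightarrow\mathcal N(0,1)$, such that*

$$\beta=\frac{\tau n_1}n\,\frac{\alpha_1b}{2L}\,T_+\,\big(f+o_P(1)\big), \tag{19}$$

$$\Big(1-\frac{n_b}p\Big)\mathbf 1_{\beta\ne0}=\frac{(\alpha_1b)^2}{2L}\,\frac{\operatorname{tr}C_2^{-1}}p\,T_++o_P(\eta). \tag{20}$$

*Here $f$ is the vector (17) and $L$ is the constant (18).*

*Proof.* Combine (15) with Lemmas 6 and 7. $\square$

The norm of $\beta$ thus vanishes linearly at the threshold, and $n_b$ rises to within $O_P(\sqrt p)$ of $p$. On collapse, $n_b$ jumps to $n_2>2p$. The direction of $\beta$ stays informative up to that point.

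**Corollary 1.** *Under the conditions of Theorem 3, let $C_1=C_2=C$. On the event $\beta\ne0$,*

$$\frac{\beta^{\mathsf T}\delta}{\sqrt{\beta^{\mathsf T}C\beta}}=\alpha_1b\,\Delta^2+o_P(1)\ \ge\ \frac{\Delta^2}{\sqrt{\Delta^2+2/\alpha_1}}-o_P(1).$$

*Proof.* From (17), $f^{\mathsf T}\delta=\alpha_1b\Delta^2+o_P(1)$ and $f^{\mathsf T}Cf=1+o_P(1)$. Since $G\le bF$,

$$(\alpha_1b)^{-2}=r^2+SG/F^2\le r^2+1/\alpha_1.$$

Finally, $r^2=\Delta^2+1/\alpha_1+o(1)$. $\square$

The lower bound is the signal-to-noise ratio of Fisher's rule with *known* covariance, trained on $n_1$ points from each class. At the threshold, an SVM that has not collapsed therefore ranks test points asymptotically at least as well as this rule. One that has collapsed gives every point the same score. Inside the critical window, both outcomes have probability bounded away from zero.

### 3.2. Avoiding the Collapse

Neither tuning $\tau$ nor correcting the offset can repair a collapsed SVM. Changing the class proportions can. The following bounds often decide the phase without solving (4).

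**Proposition 1.** *With $\Lambda$ as in (7),*

$$\Lambda(q)^2-1/\alpha_1\le r^2\le\Lambda(q)^2. \tag{21}$$

*Moreover, $r$ is nondecreasing in $\alpha_2$, nonincreasing in $\alpha_1$, and nondecreasing in $n/p$ at fixed $q$.*

*Proof.* Among functions $a:\mathbb R\to[0,1]$ with $\mathbb Ea(z)=q$, the indicator of $\{z>Q^{-1}(q)\}$ maximizes $\mathbb E[za(z)]$. Taking $a=\psi/b$ gives $r\le S/F\le\Lambda(q)$.

For the other claims, realize the given ratios as limits in the Gaussian model. Lemma 2 with the indicator function has $A=\Lambda(q)$ and $B^2=1/\alpha_1$. If $0<t^2<A^2-B^2$, then uniformly over unit vectors $u$,

$$h(u)-t\,u^{\mathsf T}e\ge A-\sqrt{B^2+t^2}-o_P(1).$$

Hence $te\in\mathcal P$ w.h.p., and Lemma 4 forces $t\le r$.

Finally, the property $te\in\mathcal P$ is preserved when rows are added to $Z$, when $n_1$ decreases, and when coordinates orthogonal to $e$ are deleted. Lemma 4 turns these three facts into the three monotonicity statements. $\square$

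**Proposition 2.** *Under the conditions of Theorem 1, let $k$ be a fixed positive integer with $kq_\infty<1$. If each minority point is repeated $k$ times, Theorem 1 holds with radius $r(k\alpha_1,\alpha_2)$. If instead a random fraction $1/k$ of the majority class is kept, it holds with radius $r(\alpha_1,\alpha_2/k)$. In both cases $\rho$ keeps its original value, and*

$$r(\alpha_1,\alpha_2/k)\le r(k\alpha_1,\alpha_2)\le\Lambda(kq).$$

*Proof.* Neither operation changes $\zeta$. Lemma 1 is deterministic, and Lemmas 4 and 8 involve only $Z$ and $\mathcal W$. The proof of Theorem 1 therefore applies with the new class sizes. The inequalities follow from Proposition 1. $\square$

At the same final class ratio, undersampling thus avoids collapse whenever oversampling does. Both succeed once $\Lambda(kq_\infty)<\rho_\infty$.

### 3.3. Insights and Remarks

#### 3.3.1. A Critical Sample Size for Soft-Margin SVM

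**Proposition 3.** *Under the conditions of Theorem 1, fix the limits of $q$, $\Delta$ and $\theta=\operatorname{tr}\Sigma/p$, and let $\alpha=\lim n/p$ vary. If $\Delta\ge\Lambda(q)$, then for every $\alpha$ the SVM w.h.p. does not collapse. If $\Delta<\Lambda(q)$, the equation $\rho=r$ has a unique solution $\alpha_c$. The probability of collapse tends to $0$ for $\alpha<\alpha_c$ and to $1$ for $\alpha>\alpha_c$.*

*Proof.* As $\alpha$ grows, $\rho^2=\Delta^2+\theta/\alpha_1$ decreases strictly from $\infty$ to $\Delta^2$. Meanwhile $r$ is continuous and nondecreasing, from $0$ to $\Lambda(q)$. Apply Theorem 1. $\square$

For example, when $n_2=2n_1$ the interval in (4) is symmetric. Then $S=1-2Q(b/2)$ and

$$r^2=S\big(4\varphi(b/2)/b-2+S\big).$$

For $C_1=C_2$ and $\Delta=0$, this gives $\alpha_c\approx9.3$.

#### 3.3.2. Class Proportions

Since $\Lambda(q)\to\infty$ as $q\to0$, (21) shows that enough majority data causes collapse, whatever the fixed separation $\Delta$.

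Adding *minority* data can also cause it. Table 1 takes $C_1=C_2$, $\Delta=1$ and $n_2=20p$, and bounds $r$ by (21).

| $n_1/p$ | $\rho^2$ | bound on $r^2$ | outcome w.h.p. |
|---|---|---|---|
| $0.1$ | $11$ | $\le8.4$ | $\beta\ne0$ |
| $2$ | $1.5$ | $\ge2.5$ | $\beta=0$ for all $\tau$ |
| $10$ | $1.1$ | $\le0.64$ | $\beta\ne0$ |

*Table 1. As the minority sample grows, the SVM enters the collapsed phase and then leaves it.*

With few minority points, the estimation noise $\operatorname{tr}\Sigma/n_1$ keeps their mean outside the reduced hull. More points remove that noise before they shrink the hull enough to compensate. The fixed-dimensional criterion $\Delta<\Lambda(q)$ misses this effect, and wrongly predicts collapse in the first row.

#### 3.3.3. Saturation of the Margin Boundary

Mai & Couillet (n.d.) count boundary support vectors through the Gaussian mass of an interval. When $C_2$ is a finite-rank perturbation of $I_p$, the interval for the majority class has length

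$$\frac{(p-n_b)\,\tau}{n\sqrt{\beta^{\mathsf T}C_2\beta}}.$$

They exclude $n_b/p\to1$ on the ground that this length would vanish. By (19) and (20), in the critical window and on the event $\beta\ne0$, the numerator and denominator shrink together and their ratio is $b+o_P(1)$.

The first equation of (4) is then exactly their condition $n_b=p$. The criterion they use for the hard-margin transition therefore also marks the soft-margin one. Beyond it, their performance formulas, which divide by $\sqrt{\beta^{\mathsf T}C_k\beta}$, no longer apply.

#### 3.3.4. Limitations

The delocalization condition in Theorem 1 cannot be dropped. Take Rademacher entries, $C_1=C_2=I_p$ and $\delta=(2,0,\dots,0)^{\mathsf T}$. Then $\mathcal P\subset[-1,1]^p$, while the first coordinate of $\zeta$ tends to $-2$. The probability of collapse tends to zero for every $\alpha_2$, although the Gaussian model collapses for large $\alpha_2$.

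Theorems 2 and 3 are proved for Gaussian data only. On the non-collapsed side, we determine $n_b$ only under (16).

## 4. Conclusion

With classes of unequal proportions, the margin boundary of the soft-margin SVM can saturate, and past this point the weight vector is zero for every margin parameter. We have located this transition for general covariances, proved its universality for delocalized signals, and described the classifier throughout the Gaussian critical window. Any large dimensional performance formula or tuning rule for imbalanced SVM should be accompanied by the condition $\rho>r$.

The reduction to a polytope comes from the kink of the hinge loss. Similar transitions can be expected for other piecewise linear losses and for multiclass SVM.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

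Bellec, P. C. and Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.

Bellec, P. C. and Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, 49(4):1864–1903, 2021.

Bennett, K. P. and Bredensteiner, E. J. Duality and geometry in SVM classifiers. In *International Conference on Machine Learning*, 2000.

Candès, E. J. and Sur, P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics*, 48(1):27–42, 2020.

Carmichael, I. and Marron, J. S. Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767, 2017.

Ciliberti, S., Kondor, I., and Mézard, M. On the feasibility of portfolio optimization under expected shortfall. *Quantitative Finance*, 7(4):389–396, 2007.

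El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110(36):14557–14562, 2013.

Goldstein, L., Nourdin, I., and Peccati, G. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *The Annals of Applied Probability*, 27(1):1–47, 2017.

Han, Q. and Shen, Y. Universality of regularized regression estimators in high dimensions. *The Annals of Statistics*, 51(4), 2023.

Huang, H. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18(45):1–21, 2017.

Kabluchko, Z. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

Kammoun, A. and Alouini, M.-S. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.

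Koo, J.-Y., Lee, Y., Kim, Y., and Park, C. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

Koshevoy, G. and Mosler, K. Zonoid trimming for multivariate distributions. *The Annals of Statistics*, 25(5):1998–2017, 1997.

Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., and Vershynin, R. Euclidean embeddings in spaces of finite volume ratio via random matrices. *Journal für die reine und angewandte Mathematik*, 589:1–19, 2005.

Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript, n.d.

McCoy, M. B. and Tropp, J. A. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51(4):926–963, 2014.

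Oymak, S. and Tropp, J. A. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7(3):337–446, 2018.

Rifkin, R., Pontil, M., and Verri, A. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, LNAI 1720, pp. 252–263, 1999.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: a precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.
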